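# How Much Can Ordering by Margin Help the Perceptron? Tight Exponents on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive learning, a teacher decides the order in which a learner sees its examples. Vembu and Zilles proposed training the perceptron in decreasing order of margin, with annotator disagreement standing in for the margin. We determine how much this order, or any other order based on margins, can achieve in one pass of the standard perceptron over $T$ correctly labeled standard Gaussian examples. In fixed dimension $d\ge2$, up to factors $T^{o(1)}$, the number of mistakes is $T^{2/3}$ in random order, $T^{(2d-2)/(3d-2)}$ in sorted order, and $T^{(2d-2)/(3d-1)}$ under the best adaptive margin-based teacher. Sorting nevertheless ends with a polynomially larger test error than random order. We also find the mistake exponents when the data are conditioned to have margin $\gamma$, where sorting can be polynomially worse than random order. A teacher who sees the votes of $L$ independent logistic annotators instead of the margins gains no polynomial factor over random order when $L\le T^{2/3}$. Finally, for $C\log T\le d\le T$, all margin-based orders are within a factor $O(\log T)$ of each other.

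## 1 Introduction

We study a linear classifier trained online by a teacher who knows how difficult each example is. The usual advice in curriculum learning [2] is to begin with the easy examples. Vembu and Zilles [1] measure easiness by the distance from the decision boundary, estimate it from multiple noisy labels, and analyze the perceptron on examples sorted by decreasing margin. Their bound improves on Novikoff's [3] when the mistakes are spread nearly evenly over bands of margin. That spread is itself an outcome of the run, so the bound does not say in advance what sorting saves. In the worst case it saves nothing: on orthonormal examples of equal margin, every order is sorted and Novikoff's bound is attained. The question of interest is what happens on typical data.

In this work, we answer it for one pass over correctly labeled Gaussian data. In fixed dimension, we find the exact mistake exponent of the sorted order. We then prove a lower bound for every teacher that selects examples by their margins, even one that adapts to the learner's current weights. The lower bound is attained by a teacher that postpones the hardest examples and leaves the rest shuffled. We also determine the optimal exponent for every number of independent logistic annotators.

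To our knowledge, these dimension-dependent exponents are new. The upper bound of order $T^{2/3}$ is not. It goes back in essence to Baum [4], and Block and Simchowitz [5] prove a version for smoothed adversaries. Power-law learning curves in the limit of large dimension were derived by Barkai *et al.* [6]. The closest lower bound is that of Dasgupta *et al.* [7], who show that on the sphere the perceptron needs $\Omega(1/\epsilon^2)$ updates to settle at error $\epsilon$. We use their observation that the weight vector grows too slowly to absorb an update. Tracking the components of the weights along and across the target is also standard; see, for example, [8].

On curricula, Weinshall and Amir [9] relate the expected progress of one gradient step to the difficulty of the example, and Saglietti *et al.* [10] analyze a high-dimensional model in which difficulty comes from irrelevant features. Diakonikolas *et al.* [11] obtain $O(d\log\log T)$ mistakes on the sphere, using a modified update and a learner that inspects all feature vectors. None of these results determines the number of mistakes of the standard perceptron under a margin-based order.

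Our exponents come from rare cancellations. In fixed dimension, the component of the weight vector orthogonal to the target does not tend to zero. Once in about $k$ updates, however, it happens to have length about $k^{-1/(d-1)}$, and the perceptron then passes a long run of examples without error. How useful such an event is depends on the component along the target, and sorting makes that component grow slowly.

### 1.1 Problem Definition and Notation

Let $u\in\mathbb R^d$ be a unit vector, $q=d-1\ge1$, and $\gamma\in[0,1]$. The examples $x_1,\dots,x_T$ are independent $N(0,I_d)$ vectors conditioned on $|\langle u,x_i\rangle|\ge\gamma$, with labels $y_i=\operatorname{sgn}\langle u,x_i\rangle$. Write
$$y_ix_i=h_iu+\xi_i,\qquad \xi_i\perp u .$$
The *margin* $h_i$ has density $\phi/Q(\gamma)$ on $[\gamma,\infty)$, where $\phi$ and $Q$ are the standard normal density and upper tail. The *transverse part* $\xi_i$ is a standard Gaussian vector in $u^\perp$, independent of $h_i$ and $y_i$.

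The perceptron starts from $w=0$ and sees each example once, with its correct label. If $y\langle w,x\rangle\le0$, it makes a mistake and adds $yx$ to $w$. We denote the number of mistakes by $M$.

A *margin teacher* knows $u$, all labels and all margins, and sees each example in full once it has been presented. It may choose the next unused example by any randomized rule based on this information. It does not see the transverse parts of unused examples.

An *$L$-teacher* is defined in the same way, except that in place of $h_i$ it sees noisy labels $y_i^{(1)},\dots,y_i^{(L)}$. Each is wrong independently with probability $1/(1+e^{\beta h_i})$, for a fixed $\beta>0$. This is the per-annotator flipping rule in the simulations of [1]. A margin teacher can simulate the annotators, so results about all margin teachers also cover $L$-teachers.

The parameters $\gamma$ and $L$ and the teacher may depend on $T$. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$. We write $X\lesssim Y$ if, for every $\epsilon>0$, w.h.p. $X\le T^\epsilon Y$. When an index $k$ is present, the inequality is to hold for all $k$ simultaneously. We write $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$, and we set $1/0=\infty$.

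In proofs, $\lambda=\ln T$ and $\Lambda=T^\epsilon$ for an arbitrarily small fixed $\epsilon>0$. To prove $X\lesssim Y$, it suffices to show that w.h.p. $X\le\Lambda^CY$ with $C$ independent of $\epsilon$. The dimension is fixed except in Lemma 2 and Theorem 4. When it is fixed, the positive constants $c,C$ may depend on $d$ and $\beta$.

## 2 Teaching from Margins and Noisy Labels

We compare three teachers.

* The *shuffled* teacher uses index order, which has the same law as a random order.
* The *sorted* teacher of [1] uses decreasing order of margin.
* The *two-level* teacher with threshold $g$ presents the examples with $h_i\ge2g$ in index order, and then the others.

The two-level teacher has a version for noisy labels. Put $\bar y_i=L^{-1}\sum_\ell y_i^{(\ell)}$, and let the first level consist of the examples with $|\bar y_i|\ge\tanh(\beta g)$. The disagreement score of [1] equals $2L^2(1-\bar y_i^2)$, so this rule is a threshold on disagreement.

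We next describe the run under an arbitrary margin teacher. The first example is always a mistake. After $k\ge1$ mistakes, write
$$w=a_ku+b_k,\qquad b_k\perp u,\qquad r_k=\|b_k\|,\qquad \theta_k=r_k/a_k .$$
Almost surely $a_k,r_k>0$. Suppose the example presented at time $t$, in this state, has margin $h$ and transverse part $\xi$. The choice of the example did not depend on $\xi$. Hence $Z_t=-\langle b_k,\xi\rangle/r_k$ is standard normal, independently of the past and of all margins. The example is a mistake exactly when $Z_t\ge h/\theta_k$.

Let $H_k$ be the margin of the $k$-th mistake. For $k<M$, put $s_k=H_{k+1}/\theta_k$, and write the transverse part of mistake $k+1$ as $-S_kb_k/r_k+G_k$ with $G_k\perp b_k$. Then
$$a_{k+1}=a_k+H_{k+1},\qquad r_{k+1}^2=(r_k-S_k)^2+\|G_k\|^2,\qquad a_kH_{k+1}=r_ks_k. \tag{1}$$

Let $\mathcal G_k$ be the history up to mistake $k+1$, including its time and margin but not its transverse part. If there is no such mistake, $\mathcal G_k$ records the whole run. Given $\mathcal G_k$, on the event $k<M$, the variable $S_k$ is a standard normal conditioned to be at least $s_k$. The vector $G_k$ is an independent standard Gaussian in dimension $q-1$, and is zero if $d=2$.

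For $\sigma\ge s_k$ and $0<\tau\le1$, say that a step *aims at $\sigma$ with precision $\tau$* if $\sigma\le S_k\le\sigma+\tau/2$ and $\|G_k\|\le\tau/2$. On this event, $r_{k+1}$ is within $\tau$ of $|r_k-\sigma|$. Since $Q(s)\le e^{-s^2/2}$, the event has conditional probability at least
$$c\,\tau^q\exp\!\Big(-\tfrac12\big[(\sigma+\tau)^2-s_k^2\big]\Big). \tag{2}$$

## 3 Mistake Bound Analysis

Our point of comparison is the classical bound.

**Theorem 1 (Novikoff [3]).** *If all examples have norm at most $R$, then $\|w\|\le R\sqrt k$ after $k$ mistakes. If in addition all margins are at least $\gamma$, then $M\le R^2/\gamma^2$.*

The main result gives the exact exponents.

**Theorem 2.** *Fix $d\ge2$ in the Gaussian model of Section 1.1.*

*(a) The sorted teacher has*
$$M\approx\min\Big\{T^{\frac{2d-2}{3d-2}},\ \gamma^{-\frac{2d-2}{d}}\Big\}.$$

*(b) The shuffled teacher has*
$$M\approx\min\Big\{T^{\frac23},\ \gamma^{-\frac{2d-2}{d+1}}\Big\}.$$

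*(c) Every margin teacher has*
$$M\gtrsim\min\Big\{T^{\frac{2d-2}{3d-1}},\ \gamma^{-\frac{2d-2}{d+1}}\Big\}.$$
*The two-level teacher with $g=T^{-(d+1)/(3d-1)}$ satisfies the matching upper bound.*

The proof rests on four lemmas. The first two apply to every teacher.

**Lemma 1.** *Suppose the margins are i.i.d. with any density bounded by $C\phi$. There is a number $B=\Theta(\sqrt\lambda)$ such that, under every margin teacher, w.h.p.:*

1. *all $\|x_i\|$, $r_k$ and $s_k$ are at most $B$, and $a_k\le B\sqrt k$;*
2. *for every $v>0$, at most $\Lambda Tv$ margins are at most $v$;*
3. $\sum_{k=1}^M 1/(k\,r_k^q)\le\Lambda$.

*Proof.* (1) W.h.p. all examples have norm at most $B_0=C\sqrt\lambda$. Then $s_k\le S_k\le B_0$, and $a_k\le B_0\sqrt k$ by Theorem 1.

Put $Y_k=\|G_k\|^2-B_0S_k$ for $k<M$, and $Y_k=0$ otherwise. Conditionally, $S_k$ stochastically dominates $|Z|$ for a standard normal $Z$. So for large $T$, on the event $k<M$,
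$$\mathbb E\big[e^{Y_k/4}\mid\mathcal G_k\big]\le2^{(q-1)/2}\,\mathbb E e^{-B_0|Z|/4}\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-1/T$ the sum of the $Y_k$ over every interval of indices is at most $12\lambda$.

If $r_k>B_0$, then (1) and $S_k\le B_0$ give $r_{k+1}^2-r_k^2\le Y_k$. If $r_k\le B_0$, as holds for $k=1$, then $r_{k+1}\le2B_0$. Hence $r_k^2\le B^2:=4B_0^2+12\lambda$ for all $k$.

(2) W.h.p. no margin is below $T^{-2}$. For each of the $O(\lambda)$ powers of two $v\in[T^{-2},1]$, Markov's inequality bounds by $C/\Lambda$ the probability that more than $\Lambda Tv/2$ margins are at most $v$. Take a union bound and round $v$ up. The case $v\ge1$ is trivial.

(3) The conditional density of $(S_k,G_k)$ is at most $\phi(s_k)/Q(s_k)\le s_k+1$. On the event $\{k<M,\ s_k\le B\}$, we therefore have $\Pr(r_{k+1}\le\rho\mid\mathcal G_k)\le CB\rho^q$ for all $\rho>0$. Let $X_{k+1}=\min\{r_{k+1}^{-q},T^2\}$ on this event and $X_{k+1}=0$ off it. Integrating the tail gives $\mathbb EX_{k+1}=O(B\lambda)$. The same bound holds for $X_1=\min\{r_1^{-q},T^2\}$, because $b_1$ is standard Gaussian.

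Thus $\mathbb E\sum_{k\le T}X_k/k=O(B\lambda^2)$, and w.h.p. this sum is at most $\Lambda$. No term is then truncated, since $T^2/k>\Lambda$. Together with part 1, this proves the claim. ∎

We record three consequences. Parts 1 and 3, with $1/r\le1+r^{-q}$, give
$$r_k\gtrsim k^{-1/q},\qquad \theta_k\gtrsim k^{-\frac{q+2}{2q}}, \tag{3}$$
$$\sum_{k\le M}\frac1{\theta_k}\lesssim \sqrt M\sum_{k\le M}\frac1{r_k}\lesssim M^{3/2}. \tag{4}$$
By part 2, the $j$-th smallest margin is at least $j/(\Lambda T)$. Since $a_M$ is the sum of the margins of $M$ distinct examples,
$$M^2/T\lesssim a_M\lesssim\sqrt M,\qquad\text{and so}\qquad M\lesssim T^{2/3}. \tag{5}$$

**Lemma 2.** *Let $c_0>0$ be a constant, and let $\vartheta\in[\gamma,1]$ be deterministic with $T\vartheta\to\infty$. In any dimension and under any margin teacher, w.h.p. either $\theta_k<c_0\vartheta$ for some $k\le M$, or $M\ge c_1T\vartheta$. Here $c_1>0$ depends only on $c_0$.*

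*Proof.* The margin density is at least $2\phi(2)$ on $[\gamma,2]$. So w.h.p. $\Omega(T\vartheta)$ examples have margin in $[\vartheta,2\vartheta]$. The variables $Z_t$ at the times $t\ge2$ when these are presented are independent standard normals. W.h.p. at least a fraction $Q(2/c_0)/2$ of them exceed $2/c_0$. If all $\theta_k\ge c_0\vartheta$, each such example is a mistake. ∎

It follows that, for any fixed $\kappa>0$,
$$\theta_k\gtrsim k^{-\kappa}\ \text{ for all }k\le M\quad\Longrightarrow\quad M\gtrsim\min\big\{T^{1/(1+\kappa)},\gamma^{-1/\kappa}\big\}. \tag{6}$$
To see this, take $c_0=1$ and $\vartheta=\max\{\gamma,T^{-\kappa/(1+\kappa)}\}$. Since $T\vartheta\ge\vartheta^{-1/\kappa}$, both alternatives of Lemma 2 give $M\gtrsim\vartheta^{-1/\kappa}$.

Inequality (3) limits how small $r_k$ can become. The other two lemmas use the fact that values this small do occur. They are proved in the Appendix.

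**Lemma 3.** *Under the sorted teacher, $H_k\lesssim k^{-(q+1)/(2q)}$ for all $k\le M$.*

**Lemma 4.** *Let $0<g\le1$. Suppose the margins are i.i.d. with a density $\nu\le C\phi$ that is at least $c$ on $[3g,1]$ and gives mass $o(1/T)$ to $(0,g)$. Then, on $T$ examples in index order, $M\lesssim g^{-2q/(q+2)}$.*

*Proof of Theorem 2.* (a) Put $\kappa=(q+1)/(2q)\le1$, so that
$$\frac1\kappa=\frac{2d-2}d,\qquad \frac1{1+\kappa}=\frac{2d-2}{3d-2}.$$
We begin with the upper bound. Lemma 3 gives $\gamma\le H_M\lesssim M^{-\kappa}$, so $M\lesssim\gamma^{-1/\kappa}$. Also, at least $M/2$ examples have margin at most $H_{\lceil M/2\rceil}\lesssim M^{-\kappa}$. Lemma 1(2) then gives $M\lesssim TM^{-\kappa}$, that is, $M\lesssim T^{1/(1+\kappa)}$.

For the lower bound, sum the inequality of Lemma 3 and use (3):
$$a_k=\sum_{j\le k}H_j\lesssim k^{1-\kappa},\qquad \theta_k\gtrsim k^{-1/q-1+\kappa}=k^{-\kappa}. \tag{7}$$
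When $\kappa=1$, the notation absorbs the logarithm in the sum. Now apply (6).

(c) The lower bound follows from (3) and (6), with exponent $(q+2)/(2q)$.

For the upper bound, the first level is an initial segment, of length at most $T$, of an i.i.d. sequence from our model with $\gamma$ replaced by $\gamma'=\max\{\gamma,2g\}$. By Lemma 4, it causes $\lesssim(\gamma')^{-2q/(q+2)}$ mistakes. The second level is empty if $\gamma\ge2g$. Otherwise, by Lemma 1(2), its size is
$$\lesssim Tg=g^{-2q/(q+2)}=T^{2q/(3q+2)} .$$
Adding the two levels gives the claim.

(b) The upper bounds are (5) and, for $\gamma>0$, Lemma 4 with $g=\gamma$. The shuffled teacher is a $1$-teacher, so the lower bound is the case $L=1$ of the lower bound in Theorem 3 below. The proof of that lower bound does not use (b). ∎

Suppose $\gamma=T^{-\alpha}$ for a fixed $\alpha>0$. Then sorting is always polynomially worse than the two-level teacher. It beats shuffling if $\alpha>(d+1)/(3d-2)$, and it is polynomially worse than shuffling if $\alpha<(d+1)/(3d-2)$. The table gives the number of mistakes in the plane, up to factors $T^{o(1)}$.

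| $d=2$ | Shuffled | Sorted | Best margin teacher |
|---|---|---|---|
| $\gamma=0$ | $T^{2/3}$ | $T^{1/2}$ | $T^{2/5}$ |
| $\gamma=T^{-1/2}$ | $T^{1/3}$ | $T^{1/2}$ | $T^{1/3}$ |

For $\gamma=0$, sorting saves mistakes but produces a worse classifier.

**Corollary 1.** *Fix $d\ge2$ and let $\gamma=0$. The test error of the final weight vector is $\approx T^{-(d-2)/(3d-2)}$ under the sorted teacher, and $\lesssim T^{-1/3}$ under the shuffled teacher.*

In particular, in the plane the error after a sorted pass decays more slowly than every power of $T$.

*Proof.* The error equals $\arctan(\theta_M)/\pi$. Lemma 1 and (5) give $\theta_M\lesssim T/M^2$, and Theorem 2 then yields both upper bounds.

For the sorted teacher, (7) gives $a_M\lesssim M^{1-\kappa}\approx T^{(d-2)/(3d-2)}$. It remains to show $r_M\gtrsim1$. By (7), all $\theta_k\gtrsim M^{-\kappa}\gtrsim T^{-1/2}$, whereas w.h.p. the last $\lceil\lambda\rceil$ examples have margin at most $\lambda^2/T$. W.h.p. one of these examples has $Z_t\ge1$ and is therefore a mistake. So the last mistake is among them.

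At any fixed time, the sum of the current transverse weight and the new transverse part has norm below $1/\Lambda$ with probability $O(1/\Lambda)$. A union bound over the last $\lceil\lambda\rceil$ times shows that w.h.p. $r_M\ge1/\Lambda$. ∎

So far the teacher has known the margins exactly. We turn to teachers that must infer them from noisy labels. The relevant scale is $L^{-1/2}$, which also governs majority votes in the work of Cheng *et al.* [12].

**Theorem 3.** *Fix $d\ge2$ and $\beta>0$ in the Gaussian model. For $L\ge1$, every $L$-teacher has*
$$M\gtrsim\min\Big\{T^{\frac23},\ \ \gamma^{-\frac{2d-2}{d+1}},\ \ T^{\frac{2d-2}{3d-1}}+\frac T{\sqrt L}\Big\}.$$
*Depending on $T,\gamma,L$, either the shuffled teacher or a two-level teacher that thresholds disagreement satisfies the matching upper bound.*

*Proof.* Put $\delta=L^{-1/2}$. In view of Theorem 2(c), the lower bound follows once we show
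$$M\gtrsim\min\{T^{2/3},\ \gamma^{-2q/(q+2)},\ T\delta\}. \tag{8}$$
This is trivial if $T\delta\le\lambda$. If $\delta<\gamma$, it follows from Theorem 2(c), because $\min\{\gamma^{-2q/(q+2)},T\gamma\}\le T^{2q/(3q+2)}$. Assume therefore that $\gamma\le\delta$ and $T\delta>\lambda$.

Let $v\in\{\pm1\}^L$ record which annotators label an example correctly. If $|\sum_\ell v_\ell|\le2\sqrt L$ and $h\le2\delta$, then
$$\Pr(v\mid h)=2^{-L}\,\frac{\exp(\frac{\beta h}2\sum_\ell v_\ell)}{\cosh(\beta h/2)^L}\ \ge\ 2^{-L}e^{-2\beta-\beta^2/2}.$$
By Chebyshev's inequality, at least three quarters of all sign vectors satisfy the condition on $v$. Let $\mu$ be the uniform distribution on those vectors. The joint law of $(h,v)$ then dominates $c\delta\cdot\mathrm{Unif}[\gamma,\gamma+\delta]\otimes\mu$.

We may therefore generate the data as follows. Mark each example independently with probability $c\delta$. Draw $(h,v)$ from this product distribution for marked examples, and from the normalized remainder for the others. W.h.p. $\Omega(T\delta)$ examples are marked.

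Given the marks and everything the teacher has seen, an unused marked example has margin uniform on $[\gamma,\gamma+\delta]$. Suppose it is presented in a state with $\theta_k\ge\gamma$. With probability at least $\min\{1,\theta_k/\delta\}$ its margin is at most $2\theta_k$. It is thus a mistake with probability at least $Q(2)\min\{1,\theta_k/\delta\}$. By the geometric tail bound and a union bound over $k$, w.h.p. each such state lasts for at most $C\lambda(1+\delta/\theta_k)$ marked examples.

If some $\theta_k<\gamma$, then (3) gives $M\gtrsim\gamma^{-2q/(q+2)}$. Otherwise, counting the marked examples and using (4),
$$T\delta\lesssim\sum_{k\le M}\Big(1+\frac\delta{\theta_k}\Big)\lesssim M+\delta M^{3/2}.$$
This proves (8).

For the upper bound, shuffling attains the minimum of the first two terms. Put $g=T^{-(q+2)/(3q+2)}+\lambda\delta$. If $g\le\gamma$ or $g\ge1/3$, the third term is $\gtrsim$ one of the first two, and we are done.

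Otherwise, consider the noisy two-level teacher with threshold $g$. Given $h_i$, the variable $y_i\bar y_i$ is an average of $L$ independent signs with mean $\tanh(\beta h_i/2)$. By Hoeffding's inequality, an example with $h_i\le g$ enters the first level with probability at most $2e^{-c\lambda^2}$. An example with $h_i\ge3g$ fails to enter it with at most the same probability. In particular, the first level has probability bounded below, and its margin density satisfies the hypotheses of Lemma 4. It causes $\lesssim g^{-2q/(q+2)}\le Tg$ mistakes.

W.h.p. the second level contains only margins below $3g$, so its size is $\lesssim Tg$. Finally, $Tg\approx T^{2q/(3q+2)}+T\delta$. ∎

Thus, for $L\le T^{2/3}$, no use of the votes to order the examples improves on shuffling by a polynomial factor. This includes sorting by disagreement.

The gaps between the exponents in Theorem 2 close as $d$ grows. The last theorem shows that logarithmic dimension already removes all polynomial effects of the order.

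**Theorem 4.** *There are absolute constants $c,C>0$ such that, in the Gaussian model with $C\ln T\le d\le T$, every margin teacher satisfies w.h.p.*
$$c\min\Big\{\Big(\frac d{\ln T}\Big)^{1/3}T^{2/3},\ \frac d{\gamma^2\ln T}\Big\}\le M\le C\min\Big\{d^{1/3}T^{2/3},\ \frac d{\gamma^2}\Big\}.$$

*Proof.* By Gaussian and chi-square tail bounds applied at each of the $T$ times, w.h.p. $r_1^2\ge d/2$ and, for all $i$ and $k$,
$$\|x_i\|^2\le2d,\qquad S_k\le2\sqrt\lambda,\qquad \|G_k\|^2\ge d/2 .$$
Theorem 1 gives $a_k\le\sqrt{2dk}$ and $M\le2d/\gamma^2$.

Put $v=(d/T)^{1/3}$. W.h.p. $O(Tv)$ margins are below $v$, and each mistake on any other example adds at least $v$ to $a_M$. Hence $M\le O(Tv)+\sqrt{2dM}/v$, which gives $M=O(d^{1/3}T^{2/3})$.

For the lower bound, put $r^*=d/(16\sqrt\lambda)$. If $r_k\le r^*$, then (1) gives $r_{k+1}^2\ge r_k^2+d/4$. Otherwise $r_{k+1}\ge r^*-2\sqrt\lambda\ge r^*/2$. By induction, $r_k\ge\frac12\min\{\sqrt{kd},r^*\}$. So, for an absolute constant $c_0$,
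$$\theta_k\ge c_0\min\big\{1,\sqrt{d/(\lambda k)}\big\}.$$
Let $\vartheta=\max\{\gamma,(d/(\lambda T))^{1/3}\}$ and $M_0=d/(\lambda\vartheta^2)\le T\vartheta$. If $M\le M_0$, then all $\theta_k\ge c_0\vartheta$, and Lemma 2 gives $M\ge c_1M_0$. In either case $M=\Omega(M_0)$, as claimed. ∎

In this range of dimensions, if $\gamma\ge(d/T)^{1/3}$, no margin teacher improves Novikoff's bound by more than a factor $O(\log T)$.

## 4 Concluding Remarks

On Gaussian data in fixed dimension, sorting by margin improves on Novikoff's bound by a polynomial factor whenever the margin is polynomially small, in line with what Vembu and Zilles anticipated. Random order also improves on that bound, however, and sometimes by more. The optimal exponent is reached by postponing the hardest examples and leaving the others shuffled. Identifying those examples from logistic annotators well enough to gain a polynomial factor takes more than $T^{2/3}$ votes per example.

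Our results concern one pass of the standard perceptron with correct training labels. They do not address teachers that inspect the full feature vectors of unused examples, or the reweighted least-squares method of [1]. The factors $T^{o(1)}$ in Theorems 2 and 3, and the logarithmic gap in Theorem 4, remain to be determined.

## Appendix: Near-Cancellation of the Transverse Weight

We prove Lemmas 3 and 4 by cutting the sequence of mistakes into blocks of $m=\lceil\lambda\rceil$ steps. In each block we prescribe a short sequence of steps that makes $r_k$ small. If every block succeeds with conditional probability at least $p$, the number of successes dominates a binomial variable with parameter $p$, and Chernoff's bound applies. Throughout, $T$ is large in terms of $d$ and $\epsilon$.

### Following an orbit

In sorted order, the product $P_k=a_kH_{k+1}=r_ks_k$ is nearly constant in most blocks. When it is large, the rescaled length $r_k/\sqrt{P_k}$ approximately follows the map
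$$f(x)=|x-1/x|,$$
a folded form of Boole's transformation [13]. We need one elementary property of this map.

**Lemma 5.** *For every $\eta>0$, the points whose $f$-orbit enters $(1,1+\eta)$ without first hitting $0$ are dense in $(0,\infty)$.*

*Proof.* Let $I\subset(0,\infty)$ be a nonempty bounded open interval, and suppose that no iterate of $I$ contains $1$. Each iterate is then an open interval in $(0,1)$ or in $(1,\infty)$, where $f$ is monotone with $|f'(x)|=1+x^{-2}$. The lengths never decrease, and they at least double at each visit to $(0,1)$. There are infinitely many such visits, because $f(x)^2\le x^2-1$ for $x>1$. This is impossible, as an interval in $(0,1)$ has length at most one.

The first iterate that contains $1$ is an open interval, so it meets $(1,1+\eta)$. ∎

**Lemma 6.** *Let $j\ge1$ and $0<\rho\le1$. Given $\mathcal G_j$, with probability at least $\rho^q/\Lambda$ some $k\in[j,j+m]$ satisfies one of the following:*
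$$\text{(A) } k\ge M;\qquad \text{(B) } \max\{r_k,s_k\}>B;\qquad \text{(C) } |P_k-P_j|>\sqrt\lambda;\qquad \text{(D) } r_k\le\rho .$$

*Proof.* We prescribe steps, and stop successfully as soon as one of (A)–(D) holds. If we do not stop at $j$, put $A=(P_j+\sqrt\lambda)^{1/2}$. Then $\lambda^{1/4}\le A\le2B$. Until we stop, the current values $r,s$ satisfy
$$r,s\le B,\qquad A^2-2\sqrt\lambda\le rs\le A^2. \tag{9}$$

*Stage 1.* If $r<A/3$, require $S_k\ge A$, which makes the next $r$ at least $2A/3$. If $rs\ge A^2/3$, then $s>A$ and the requirement holds automatically. Otherwise (9) gives $A^2<3\sqrt\lambda$, and the requirement has probability at least $Q(A)\ge e^{-O(\sqrt\lambda)}$.

*Stage 2.* While $r>2A$, we have $s\le A/2$. Aim at $\max\{s,2\}$ with precision $1/B$. By (2), this has probability at least $cB^{-q}$. It lowers $r$ by at least $1$ and leaves $r\ge A$. There are at most $B$ such steps.

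The first two stages together have probability at least $e^{-o(\lambda)}$, and they leave $x=r/A$ in $[1/3,2]$.

*Stage 3.* Fix a constant $\eta\in(0,1)$ with $24\eta B^2\le\epsilon\lambda/2$. Choose a finite set $F$ of points with the property in Lemma 5, such that every interval of length $\eta$ in $[-4,4]$ meets $F\cup(-F)$. This set depends only on $\eta$. We prescribe the following steps, always writing $x$ for the current value of $r/A$.

* Choose $t\in[0,\eta]$ with $z=|x-1/x-t|\in F$. Aim at $A(1/x+t)$ with precision $1$. The new $x$ is within $1/A$ of $z$.
* For as many steps as the orbit of $z$ needs to enter $(1,1+\eta)$, aim at $A/x$ with precision $1$. Each new $x$ is within $1/A$ of $f(x)$. There are finitely many orbit segments, $f$ is continuous along them, and $1/A\le\lambda^{-1/4}\to0$. So for large $T$ we arrive at $x\in(1,1+\eta)$.
* Aim at $r=Ax$ with precision $\rho$. This produces (D).

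Every target $\sigma$ is at least $A/x$, which is at least $s$ by (9). Hence (2) applies. This stage has $O_\eta(1)$ steps, and each starts from an $x$ in a compact subset of $(0,\infty)$ that depends only on $\eta$. By (9), in each step,
$$(A/x)^2-s^2\le4\sqrt\lambda/x^2=O_\eta(\sqrt\lambda),\qquad (\sigma+1)^2-\sigma^2=O_\eta(\sqrt\lambda).$$
The remaining term $\sigma^2-(A/x)^2$ is at most $7\eta A^2$ in the first step, at most $5\eta A^2$ in the last, and zero in the others. Stage 3 therefore has probability at least
$$\rho^q\exp\big(-6\eta A^2-O_\eta(\sqrt\lambda)\big)\ge\rho^q\,e^{-\epsilon\lambda/2-o(\lambda)} .$$
The three stages take at most $B+O_\eta(1)\le m$ steps, and their joint probability is at least $\rho^q/\Lambda$. ∎

### Sorted order

*Proof of Lemma 3.* For an integer $N\in[\Lambda^2,T]$, put $\rho=(\Lambda^2/N)^{1/q}$. Apply Lemma 6 to $\lfloor N/m\rfloor$ consecutive blocks in $[N,2N]$. Each succeeds with conditional probability at least $\Lambda/N$. So at least $\Lambda/(4m)$ of them succeed, except with probability $e^{-\Lambda/(16m)}$. W.h.p. this holds for all $N$ at once, together with the conclusions of Lemma 1.

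Suppose $M>2N$. Then (A) and (B) do not occur in these blocks. To bound the occurrences of (C), consider $\Psi_k=\ln a_k-\ln H_{k+1}$. Since $a_k$ increases and $H_{k+1}$ decreases,
$$|\ln P_k-\ln P_j|\le\Psi_k-\Psi_j\qquad (j\le k).$$
By Lemma 1, all $a_k$ and $H_k$ lie in $[T^{-2},T^2]$, so $\Psi$ increases by at most $8\lambda$ over the whole run. Since all $P_k\le B^2$, a block in which (C) occurs increases $\Psi$ by at least $\sqrt\lambda/B^2$. There are thus only $O(\lambda^{3/2})$ such blocks, fewer than $\Lambda/(4m)$.

Consequently $r_k\le\rho$ for some $k\in[N,2N]$. The margins are sorted, so $a_k\ge NH_{2N+1}$ and
$$NH_{2N+1}^2\le a_kH_{k+1}=r_ks_k\le B\rho .$$
Hence $H_{2N+1}\le\Lambda^2N^{-(q+1)/(2q)}$. Monotonicity extends the bound to even indices. For indices $k=O(\Lambda^2)$, the bound $H_k\le B$ suffices. ∎

### Independent order

*Proof of Lemma 4.* Let $N=\lceil\Lambda^8g^{-2q/(q+2)}\rceil$. W.h.p. all $T$ margins are at least $g$. If $1+B\sqrt{2N}>1/(6g)$, then $g^{-2/(q+2)}\le CB\Lambda^4$. In that case Theorem 1 gives $M\le B^2/g^2\le\Lambda^C$, and we are done. Assume from now on that $1+B\sqrt{2N}\le1/(6g)$.

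Extend the examples to an infinite i.i.d. sequence. Given the run up to mistake $k$, the margin $H_{k+1}$ has density proportional to $\nu(h)Q(h/\theta_k)$. Call a state *regular* if $r_k\le B$ and $1+a_k\le1/(6g)$. In a regular state with $r_k\ge1$, consider the event
$$\frac1{2(1+a_k)}\le H_{k+1}\le\frac1{1+a_k}. \tag{10}$$
This interval lies in $[3g,1]$, and $h/\theta_k\le1$ on it. Its unnormalized mass is therefore at least $c/(1+a_k)$. The total mass is at most $\min\{1,C\theta_k\}\le C'B/(1+a_k)$. So (10) has probability at least $c/B$. It implies that $s_k\le1$ and that $(1+a_k)^2$ grows by at least $1$.

Let $0<\rho\le1$. In a block, prescribe the following steps, stopping successfully if a state is not regular.

* If $r<1$, require $S_k\ge2$. This has probability at least $Q(2)$ and makes $r>1$.
* While $r>4$, require (10) and aim at $2$ with precision $1$. This lowers $r$ by an amount between $1$ and $3$.
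* Once $1\le r\le4$, require (10) and aim at $r$ with precision $\rho$.

There are at most $B+2\le m$ steps. By (2), their joint probability is at least $(c/B)^{B+2}\rho^q\ge\rho^q/\Lambda$. With at least this probability, then, the block contains either a state that is not regular, or a step that raises $(1+a_k)^2$ by at least $1$ and ends with $r\le\rho$.

Take $\rho=1$ for the blocks in $[1,N]$, and $\rho=(\Lambda^2/N)^{1/q}$ for the blocks in $[N,2N]$. W.h.p. at least $N/\Lambda^2$ blocks of the first kind succeed, and at least one of the second kind does.

Suppose that $M>2N$. By Lemma 1, all states up to $2N$ are regular. Thus $(1+a_N)^2\ge N/\Lambda^2$, so $a_N\ge\sqrt N/(2\Lambda)$. Moreover, some $k\in[N,2N]$ has $r_k\le\Lambda^2N^{-1/q}$. For this $k$,
$$g\le H_{k+1}=\frac{r_ks_k}{a_k}\le2B\Lambda^3N^{-\frac{q+2}{2q}}\le\frac{2B}\Lambda\,g<g,$$
a contradiction. Hence w.h.p. $M\le2N$. ∎
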